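# A Short Proof of the $O(\log n)$ Approximation Ratio for the Asymmetric Traveling Salesman Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the *asymmetric traveling salesman path problem* (ATSPP) the input is an $n$-vertex directed graph with non-negative arc lengths and two vertices $s,t$, and the goal is a shortest $s$-$t$ walk through all the vertices. Chekuri and Pál showed that the problem has an $O(\log n)$ approximation algorithm. We give a short proof of their theorem. The algorithm repeats two steps: it solves an assignment problem, and it interleaves two paths. The cost of interleaving is bounded by the two-path case of a lemma of Feige and Singh, which we prove by a single exchange of two adjacent blocks. The same proof applies when some of the vertices must be visited in a prescribed order.

**Key words and phrases:** approximation algorithm, directed graph, traveling salesman path, assignment problem, exchange argument

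## 1 Introduction

Let $G$ be a directed graph with $n$ vertices and non-negative arc lengths. The asymmetric traveling salesman problem (ATSP) asks for a shortest closed walk that visits every vertex. Its path version, ATSPP, asks for a shortest walk from a given vertex $s$ to a given vertex $t$ that visits every vertex. We assume throughout that a feasible walk exists, and we write $\mathrm{OPT}$ for the length of a shortest one.

For ATSP, Frieze, Galbiati and Maffioli [5] obtained a ratio of $\log_2 n$ by an argument that takes one paragraph. For ATSPP, Lam and Newman [9] obtained $O(\sqrt n)$, and the first logarithmic ratio is due to Chekuri and Pál [2]. Our purpose is to prove the theorem of [2] by an argument not much longer than that of [5].

**Theorem 1.1.** *ATSPP has a polynomial time algorithm with approximation ratio $3\lceil\log_2 n\rceil+1$.*

In *path-constrained* ATSPP we are also given a list $s=v_1,v_2,\dots,v_k=t$, and the walk must contain this list as a subsequence. The listed vertices are distinct, except that $s=t$ is allowed. The second theorem of [2] concerns this problem, and it follows from the same proof.

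**Theorem 1.2.** *Path-constrained ATSPP has a polynomial time algorithm with approximation ratio $3\lceil\log_2 n\rceil+1$.*

One extra test in the algorithm lowers the ratio for ATSPP to $3\log_3 n+1\approx1.89\log_2 n+1$ (Section 4.3). The ratio in [2] is $4H_{n-2}\approx 2.77\log_2 n$, where $H_m$ is the $m$-th harmonic number.

**From tours to paths:** The algorithm of [5] covers the vertices by disjoint cycles of minimum total length, keeps one vertex of each cycle, and recurses on at most half as many vertices. In the path version, each cover contains an $s$-$t$ path in addition to its cycles. A cycle can be spliced into a walk at any shared vertex. Two $s$-$t$ paths cannot be joined in this way, because returning from $t$ to $s$ may be expensive or impossible. Three earlier proofs of the logarithmic ratio deal with this obstacle as follows.

- Chekuri and Pál [2] grow a single path greedily, using minimum density paths and cycles found by parametric search. Their analysis combines an amortized harmonic sum with an augmentation lemma, which is proved by a marking procedure and three order inequalities.
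- Feige and Singh [4] add a return arc whose length is an estimate of $\mathrm{OPT}$, run an ATSP algorithm, and cut the tour into paths. They show by an explicit construction that $r$ paths can be merged at an extra cost of $r\cdot\mathrm{OPT}$, and they find the best merge by dynamic programming.
- Friggstad, Salavatipour and Svitkina [6] accumulate the covers into a flow, which they keep acyclic by removing circulations. They choose the surviving vertices by labels, bound the labels by an amortized argument, and extract a path by a majority argument.

We interleave the path of each cover with the current path as soon as it appears. This requires no densities, no estimate of $\mathrm{OPT}$, no auxiliary tour problem, and no flows or labels. To bound the cost we need not construct a cheap interleaving. Among the interleavings that change paths only in the direction of an optimal solution, we take one with the fewest changes. One exchange then shows that it is cheap.

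Much of the framework is borrowed. Covers by a path and cycles were used in [9], and the recursion that produces logarithmically many paths from them appears in [6, Section 4]. The statement of Lemma 3.1 and the dynamic program of Lemma 2.2 are the two-path cases of results in [4]. Our contribution is the exchange proof of Lemma 3.1, which we have not found in the literature, and the resulting direct proof of the two theorems. The only facts we use without proof are that shortest paths and minimum cost assignments can be computed in cubic time [1].

**Related Work:** Much better ratios are known, with longer proofs. Feige and Singh [4] obtained $(4/3+\varepsilon)\log_2 n$. Their reduction, applied to the ATSP algorithm of Svensson, Tarnawski and Végh [11], gives a constant. The constant for ATSPP was lowered by Traub and Vygen [12], by Vygen [13], and to about $12.26$ by Hajiaghayi and Yun [7]. Li [10] showed that any constant ratio for ATSP carries over to ATSPP with an arbitrarily small additive loss.

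Christalla and Traub [3] recently gave another short merging argument, based on strongly connected components. It multiplies the total length of the given paths by a factor proportional to their number, and they apply it to paths supplied by constant-factor techniques. Such a factor would compound over the levels of our recursion, so we need a bound with an additive loss.

## 2 Preliminaries

Let $V$ be the vertex set, and let $\ell(u,v)$ be the distance from $u$ to $v$ in $G$, which is $\infty$ if $v$ cannot be reached from $u$. If $s=t$, we let $t$ be a new copy of $s$. In either case, fewer than $n$ vertices are different from $s$ and $t$.

We work in the complete directed graph on $V$ with lengths $\ell$. Any walk of finite length in this graph expands to a walk of the same length in $G$. Since $\ell$ satisfies the triangle inequality, skipping a visit never lengthens a walk. Hence some optimal solution $P^*$ is an $s$-$t$ path that visits each vertex exactly once. We write $u\prec v$ if $u$ comes before $v$ on $P^*$. The order $\prec$ is used only in the analysis, through the following consequence of the triangle inequality:

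$$u_1\prec u_2\prec\dots\prec u_j\quad\Longrightarrow\quad \ell(u_1,u_2)+\dots+\ell(u_{j-1},u_j)\le \mathrm{OPT}.\tag{1}$$

The *inner* vertices of an $s$-$t$ path are those other than $s$ and $t$. A *cover* of a set $U\subseteq V\setminus\{s,t\}$ consists of an $s$-$t$ path $Q$ and zero or more cycles, each with at least two vertices, such that the inner vertices of $Q$ and the vertex sets of the cycles partition $U$. The path $Q$ may be the single arc $(s,t)$.

**Lemma 2.1.** *A shortest cover of $U$ has total length at most $\mathrm{OPT}$ and can be found in polynomial time.*

*Proof.* The path from $s$ to $t$ that visits $U$ in the order $\prec$ is a cover, and it has length at most $\mathrm{OPT}$ by (1). Mapping each vertex to its successor identifies covers with bijections from $U\cup\{s\}$ to $U\cup\{t\}$ that have no fixed point. Finding the shortest one is therefore an assignment problem. □

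Let $P=(s,x_1,\dots,x_a,t)$ and $Q=(s,y_1,\dots,y_b,t)$ be paths with no common inner vertex. An *interleaving* of $P$ and $Q$ is an $s$-$t$ path on the union of their vertices that contains both $P$ and $Q$ as subsequences.

**Lemma 2.2.** *A shortest interleaving of $P$ and $Q$ can be found in polynomial time.*

*Proof.* Describe a prefix of an interleaving by the state $(i,j,v)$, where the prefix contains $x_1,\dots,x_i$ and $y_1,\dots,y_j$ and ends at $v$. The initial state is $(0,0,s)$, and in every other state $v$ is $x_i$ or $y_j$. From $(i,j,v)$ we may move to $(i+1,j,x_{i+1})$ at cost $\ell(v,x_{i+1})$ if $i<a$, or to $(i,j+1,y_{j+1})$ at cost $\ell(v,y_{j+1})$ if $j<b$. From $(a,b,v)$ we finish at cost $\ell(v,t)$. This is a shortest path problem in an acyclic graph of size $O((a+1)(b+1))$. □

## 3 Interleaving Lemma

The next lemma is the heart of the proof.

**Lemma 3.1.** *Any two $s$-$t$ paths $P$ and $Q$ with no common inner vertex have an interleaving of length at most $\ell(P)+\ell(Q)+2\cdot\mathrm{OPT}$.*

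*Proof.* An arc of an interleaving is a *switch* if it joins an inner vertex of one path to an inner vertex of the other. Every other arc is an arc of $P$ or of $Q$, so it suffices to find an interleaving whose switches have total length at most $2\cdot\mathrm{OPT}$.

Call an interleaving *forward* if $u\prec v$ for each of its switches $(u,v)$. The usual merging step of mergesort produces one, even though $P$ and $Q$ need not be sorted. Repeatedly compare the first unused inner vertices of the two paths and take the one that is earlier in $\prec$. When one path runs out, take the rest of the other. If $(u,v)$ is a switch, then $u$ was taken in a comparison with $v$, so $u\prec v$.

Let $M$ be a forward interleaving with the fewest switches, and let $(p_1,q_1),\dots,(p_r,q_r)$ be its switches from $P$ to $Q$, in their order along $M$. For $i<r$, the part of $M$ from $q_i$ to $p_{i+1}$ is a block $B$ of vertices of $Q$ followed by a block $A$ of vertices of $P$. Exchange the two blocks:

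$$\cdots\,p_i\ \underbrace{q_i\cdots}_{B}\ \underbrace{\cdots p_{i+1}}_{A}\ q_{i+1}\,\cdots\qquad\longrightarrow\qquad\cdots\,p_i\ \underbrace{\cdots p_{i+1}}_{A}\ \underbrace{q_i\cdots}_{B}\ q_{i+1}\,\cdots$$

The result is again an interleaving, in which three switches of $M$ have been replaced by the single switch $(p_{i+1},q_i)$. By the choice of $M$ it is not forward, so $q_i\prec p_{i+1}$. Therefore

$$p_1\prec q_1\prec p_2\prec q_2\prec\dots\prec p_r\prec q_r,$$

and by (1) the switches from $P$ to $Q$ have total length at most $\mathrm{OPT}$. By symmetry, so do the switches from $Q$ to $P$. □

## 4 Algorithm for ATSPP

The procedure $\mathrm{Extend}(P,U)$ takes an $s$-$t$ path $P$ and a set $U$ of vertices not on $P$. If $U$ is empty, it returns $P$. Otherwise it proceeds as follows.

1. Find a shortest cover of $U$, with path $Q$ and cycles $C_1,\dots,C_h$. Form a set $R$ by choosing any one vertex from each cycle.
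2. Find a shortest interleaving $M$ of $P$ and $Q$.
3. Compute the walk $W=\mathrm{Extend}(M,R)$.
4. Splice each cycle into $W$ at a visit to its chosen vertex, and return the resulting walk.

The algorithm for ATSPP calls $\mathrm{Extend}$ with $P=(s,t)$ and $U=V\setminus\{s,t\}$.

### 4.1 Bounding the length

**Lemma 4.1.** *Let $d\ge0$ be an integer with $|U|<2^d$. Then $\mathrm{Extend}(P,U)$ returns an $s$-$t$ walk that contains $P$ as a subsequence, visits all of $U$, and has length at most $\ell(P)+3d\cdot\mathrm{OPT}$.*

*Proof.* We use induction on $d$. The claim is clear if $U$ is empty, which includes the case $d=0$. Otherwise $R$ is disjoint from $M$, and $|R|\le|U|/2<2^{d-1}$ because each cycle has at least two vertices. By induction, $W$ contains $M$ as a subsequence and visits $R$, so step 4 can be carried out. The returned walk contains $P$ and $Q$ as subsequences and traverses every cycle, so it visits all of $U$.

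By Lemmas 3.1 and 2.1,

$$\ell(M)+\sum_i\ell(C_i)\ \le\ \ell(P)+2\cdot\mathrm{OPT}+\Big(\ell(Q)+\sum_i\ell(C_i)\Big)\ \le\ \ell(P)+3\cdot\mathrm{OPT}.\tag{2}$$

The returned walk has length $\ell(W)+\sum_i\ell(C_i)$, and $\ell(W)\le\ell(M)+3(d-1)\cdot\mathrm{OPT}$ by induction. The bound follows. □

*Proof of Theorem 1.1.* Apply Lemma 4.1 with $d=\lceil\log_2 n\rceil$, and note that $\ell(s,t)\le\mathrm{OPT}$ by (1). Each call solves one assignment problem in $O(|U|^3)$ arithmetic operations and finds one interleaving in $O(n^2)$. Since $|U|$ at least halves from one call to the next, the total is $O(n^3)$, including the computation of $\ell$. □

### 4.2 Path-constrained ATSPP

*Proof of Theorem 1.2.* Let $\mathrm{OPT}$ and $P^*$ now refer to the constrained problem. We may still take $P^*$ to visit each vertex once: when skipping repeated visits, keep those that form the subsequence $v_1,\dots,v_k$. Thus (1) holds, and so do all the lemmas above.

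Call $\mathrm{Extend}$ with $P=(v_1,\dots,v_k)$ and with $U$ the set of remaining vertices. Since $v_1\prec\dots\prec v_k$, we have $\ell(P)\le\mathrm{OPT}$. By Lemma 4.1 the output is feasible and has length at most $(3\lceil\log_2 n\rceil+1)\cdot\mathrm{OPT}$. □

### 4.3 A smaller constant

The two theorems are now proved. To improve the constant, we decline to pay for an interleaving when $Q$ has few vertices. If $Q$ has fewer than $|U|/3$ inner vertices, replace step 2 by setting $M=P$ and adding those vertices to $R$.

**Proposition 4.2.** *The modified algorithm has approximation ratio $3\log_3 n+1$ for ATSPP and $3\log_3 n+4$ for path-constrained ATSPP.*

*Proof.* If $U$ is initially empty, the output is optimal, so assume it is not. Feasibility follows as in Lemma 4.1, since any vertices added to $R$ are visited by $W$. Consider a call with $|U|=m\ge1$ in which $Q$ has $q$ inner vertices.

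- If $q\ge m/3$, the call adds at most $3\cdot\mathrm{OPT}$ to the length by (2), and $|R|\le(m-q)/2\le m/3$.
- If $q<m/3$, the call adds only its cycles, of length at most $\mathrm{OPT}$, and $|R|\le q+(m-q)/2<2m/3$.

Since $(3/2)^3>3$, every call with $R\neq\emptyset$ adds at most $3\log_3(|U|/|R|)\cdot\mathrm{OPT}$. These bounds telescope to at most $3\log_3 n\cdot\mathrm{OPT}$. The call with $R=\emptyset$ is of the first kind and adds at most $3\cdot\mathrm{OPT}$, and the initial path has length at most $\mathrm{OPT}$. This gives the ratio $3\log_3 n+4$.

For ATSPP, the earliest call of the first kind has $P=(s,t)$ and hence $M=Q$. This call and the initial path together contribute only the length of one cover. That is at most $\mathrm{OPT}$, whereas we allowed at least $4\cdot\mathrm{OPT}$ for them. The ratio $3\log_3 n+1$ follows. □

## 5 Conclusions

The cycle cover recursion of [5] extends to paths once two $s$-$t$ paths can be merged at an extra cost of $O(\mathrm{OPT})$, and one exchange of blocks shows that they can.

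Like the proofs in [2] and [4], ours compares the algorithm with an optimal integral solution. It therefore does not bound the integrality gap of the standard linear programming relaxation. That gap was shown to be $O(\log n)$ in [6], and constant by Köhne, Traub and Vygen [8]. It would be interesting to find an equally short proof of a bound like that of Lemma 3.1 with $O(\mathrm{LP})$ in place of $2\cdot\mathrm{OPT}$, where $\mathrm{LP}$ is the value of the relaxation.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin: *Network Flows*. Prentice Hall, 1993.

[2] C. Chekuri and M. Pál: An $O(\log n)$ approximation ratio for the asymmetric traveling salesman path problem. *Theory of Computing*, 3:197–209, 2007.

[3] M. Christalla and V. Traub: Approximation algorithms for asymmetric multi-path TSP. arXiv:2611.26188, 2026.

[4] U. Feige and M. Singh: Improved approximation ratios for traveling salesperson tours and paths in directed graphs. In *Proc. APPROX'07*, volume 4627 of *LNCS*, pp. 104–118. Springer, 2007.

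[5] A. M. Frieze, G. Galbiati, and F. Maffioli: On the worst-case performance of some algorithms for the asymmetric traveling salesman problem. *Networks*, 12:23–39, 1982.

[6] Z. Friggstad, M. R. Salavatipour, and Z. Svitkina: Asymmetric traveling salesman path and directed latency problems. *SIAM Journal on Computing*, 42(4):1596–1619, 2013. Section numbers refer to arXiv:0907.0726.

[7] M. Hajiaghayi and C. Yun: A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498, 2026.

[8] A. Köhne, V. Traub, and J. Vygen: The asymmetric traveling salesman path LP has constant integrality ratio. *Mathematical Programming*, 183:379–395, 2020.

[9] F. Lam and A. Newman: Traveling salesman path problems. *Mathematical Programming*, 113:39–59, 2008.

[10] H. Li: Reducing asymmetric path TSP to asymmetric TSP. arXiv:2611.21453, 2026.

[11] O. Svensson, J. Tarnawski, and L. A. Végh: A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6), Article 37, 2020.

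[12] V. Traub and J. Vygen: *Approximation Algorithms for Traveling Salesman Problems*. Cambridge University Press, 2025.

[13] J. Vygen: Better approximation guarantee for asymmetric TSP. arXiv:2603.14334, 2026.
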